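# Linear-Quadratic Defender-Attacker-Target Game with N Targets: Sharp Asymptotic Worst-Case Loss of Linear Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear-quadratic defender-attacker-target game of Turetsky and Glizer is considered in the case where the attacker must keep each of $N$ non-moving targets within reach. If the attacker's control penalty $\beta$ exceeds their threshold $\beta^*$, an open-loop control of the defender is optimal for every $N$. It is shown that, arbitrarily close below this threshold, even linear feedback can be far from optimal. For every $\varepsilon\in(0,1)$ and all large $N$, a game with stable high-order controllers, zero initial state and $\beta>(1-\varepsilon)\beta^*$ is constructed in which the worst-case cost of every affine strategy is at least $(2-\varepsilon)\ln N$ times the optimal one. The constant 2 is sharp. Under two nondegeneracy assumptions, a quadratic penalty yields a linear feedback whose loss factor is at most $(2+o(1))\ln N$. Here costs are measured from a baseline that vanishes for the zero initial state.

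# 1 Introduction

This paper concerns an engagement in which an attacker (evader) tries to pass a defender (pursuer) without losing the ability to hit a target afterwards. We ask how far the linear-quadratic treatment of this engagement can be taken.

Linearized games of this type with hard control bounds were analyzed in (Lipman & Shinar, 1995; Rubinsky & Gutman, 2014). Quadratic cost functionals without state constraints were used in (Li & Cruz, 2011; Perelman, Shima, & Rusnak, 2011). Our starting point is (Turetsky & Glizer, 2018), where a quadratic cost is combined with a terminal inequality expressing that the target is still reachable. There, an open-loop saddle point is constructed by quadratic penalization, for controllers of any order, under a condition $\beta>\beta^*$ on the evader's control penalty.

We keep the dynamics and the cost of that work and impose its terminal inequality for each of $N$ targets. This describes an attacker that selects its target after the encounter. Delayed selection was studied as an optimal control problem in (Turetsky, Weiss, & Shima, 2019). For $\beta>\beta^*$, the open-loop saddle point persists. For smaller $\beta$, it is natural to retain the quadratic penalty and use the resulting linear feedback. We determine asymptotically the worst-case loss of this approach, and of every other linear design, relative to the best nonlinear strategy.

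Several earlier results are close to this question. Minimax control under one energy bound on the disturbance was solved with a multiplier in (Didinsky & Başar, 1992; Mannini & Rawlings, 2026). For static quadratic maximization over an intersection of ellipsoids, multipliers lose a logarithmic factor (Nemirovski, Roos, & Terlaky, 1999). Linear estimators are within logarithmic factors of nonlinear ones on such sets (Juditsky & Nemirovski, 2018). For two-stage problems with linear costs, limitations of affine policies were established in (Bertsimas & Goyal, 2012). The closest dynamic result known to us is (Kotsalis, Lan, & Nemirovski, 2020). For a discrete-time system with $K$ quadratic constraints on the disturbance, it gives a tractable design that is tight within a factor $3\ln(6K)$ *among affine policies*.

In contrast with the last result, our comparison is with all nonanticipative strategies, and the leading constant is exact. Under assumptions (A) and (B) of Section 2, and with costs measured from the baseline defined there, the loss factor is at most $(2+o(1))\ln N$ (Theorem 1). For zero initial state and suitable stable controllers, every affine strategy loses $(2-o(1))\ln N$, even when $\beta/\beta^*$ is arbitrarily close to 1 (Theorem 2). These controllers necessarily have high order, since the loss factor is also at most $n_e+2$, where $n_e$ is the order of the evader's controller.

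The upper bound uses a stopped version of the random-sign argument of (Nemirovski et al., 1999). The lower bound exploits the advantage of nonlinear recovery over linear recovery, which goes back to (Kashin, 1977). It uses the matrices of (DeVore, 2007) and the soft thresholding of (Donoho, 1995).

Section 2 formulates the game. Section 3 gives lower estimates of the cost. Sections 4 and 5 prove the upper and lower bounds on the loss. Section 6 treats two special cases, and Section 7 concludes.

# 2 Problem Statement

## 2.1 Pursuit-evasion model

The lateral positions of the pursuer and the evader satisfy

$$\ddot y_j=\bar c_j^T\bar x_j+\bar d_ju_j,\qquad \dot{\bar x}_j=\bar A_j\bar x_j+\bar b_ju_j,\qquad j=p,e, \tag{1}$$

with scalar controls $u_j$, internal states $\bar x_j\in\mathbb R^{n_j}$, and $y_j(0)=0$, $\bar x_j(0)=0$. Let $k_j$ be the impulse response from $u_j$ to $y_j$. Its Laplace transform is $F_j(s)/s^2$, where $F_j$ is the transfer function of the controller. We assume $F_e\not\equiv0$. The pursuer minimizes, and the evader maximizes,

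$$J=(y_e(t_f)-y_p(t_f))^2+\alpha\int_0^{t_f}u_p^2\,dt-\beta\int_0^{t_f}u_e^2\,dt,\qquad \alpha,\beta>0. \tag{2}$$

The targets lie on the initial line of sight, and the evader passes them at the times $t_f+\tau_i$, where $\tau_i>0$, $i=1,\dots,N$. After $t_f$, its control satisfies $|u_e|\le a_e^{\max}$. Thus target $i$ remains reachable exactly when its zero-effort miss at $t_f$ is at most $\mu_ia_e^{\max}$ in absolute value, where

$$\mu_i=\int_0^{\tau_i}|k_e(\tau)|\,d\tau. \tag{3}$$

We require this for every $i$. The case $N=1$ is the game of (Turetsky & Glizer, 2018).

## 2.2 Game reduction

Put $u=\sqrt\alpha\,u_p$, $v=\sqrt\beta\,u_e$ and

$$h_p(t)=-\frac{k_p(t_f-t)}{\sqrt\alpha},\quad h_e(t)=\frac{k_e(t_f-t)}{\sqrt\beta},\quad g_i(t)=\frac{k_e(t_f+\tau_i-t)}{\sqrt\beta\,\mu_ia_e^{\max}}. \tag{4}$$

The zero-effort miss $z$ between the players and the normalized zero-effort misses $w_i$ at the targets obey

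$$\dot z=h_pu+h_ev,\qquad \dot w_i=g_iv,\qquad z(0)=z_0,\quad w(0)=w_0. \tag{5}$$

If $\dot y_p(0)=\dot y_e(0)=0$, then $z_0=0$ and $w_0=0$. We call this the *zero initial state*.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2[0,t_f]$, and let $|\cdot|$ be the Euclidean norm. Write $Gv=(\langle g_i,v\rangle)_{i=1}^N$ and $w^f(v)=w_0+Gv$. Then

$$J(u,v)=z^2(t_f)+\|u\|^2-\|v\|^2,$$

and $v$ is *admissible* if $|w_i^f(v)|\le1$ for all $i$. Condition (33) of (Turetsky & Glizer, 2018) is

$$\beta>\beta^*\triangleq\int_0^{t_f}k_e^2(\tau)\,d\tau,\qquad\text{that is,}\qquad\|h_e\|<1. \tag{6}$$

Let $H_t\subset L_2[0,t_f]$ consist of the functions vanishing on $[0,t]$, and let $\nu(t)=\int_t^{t_f}h_p^2$. For every real $a$,

$$\min_{u\in H_t}\left[(a+\langle h_p,u\rangle)^2+\|u\|^2\right]=\frac{a^2}{1+\nu(t)}. \tag{7}$$

Accordingly, define

$$q_t(v)=\frac{\langle h_e,v\rangle^2}{1+\nu(t)}-\|v\|^2,\qquad Q(v)=\min_uJ(u,v)=\frac{(z_0+\langle h_e,v\rangle)^2}{1+\nu(0)}-\|v\|^2.$$

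In Sections 3 and 4 we assume:

**(A)** $q_t(v)<0$ whenever $t\in[0,t_f]$, $v\in H_t\setminus\{0\}$ and $Gv=0$.

**(B)** Some $v$ satisfies $w^f(v)=0$.

Assumption (A) is weaker than (6); see also Remark 1. Assumption (B) holds for the zero initial state, and it holds for every initial state if the evader's system (1) is controllable.

The form $q_0$ is a rank-one perturbation of $-\|v\|^2$, so (A) makes it uniformly negative on $\ker G$. Hence the *baseline*

$$J_0\triangleq\max\{Q(v):w^f(v)=0\}=Q(v^0) \tag{8}$$

is attained at some $v^0$. For the zero initial state, $J_0=0$.

## 2.3 Strategies and solution stages

A *strategy* of the pursuer is a map $U:L_2\to L_2$ such that, for every $t$, the relation $v-v'\in H_t$ implies $U[v]-U[v']\in H_t$. Define

$$V=\inf_U\ \sup_{v\text{ admissible}}J(U[v],v), \tag{9}$$

and let $V_{\rm lin}$ be the same infimum over affine strategies. These include all open-loop controls and all well-posed linear feedbacks, with time-varying gains and with memory. Their coefficients may depend on the initial state. Clearly $J_0\le V\le V_{\rm lin}$.

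We first bound $V$ and $V_{\rm lin}$ from below by randomizing the evader's control. We then compare these bounds with the cost guaranteed by a penalty. Finally, we construct games that separate $V$ from $V_{\rm lin}$.

# 3 Lower Estimates of the Guaranteed Cost

**Proposition 1.** *If (6) holds, the game has an open-loop saddle point, and $V_{\rm lin}=V$.*

**Proof.** The continuous, strongly concave functional $Q$ attains its maximum on the closed convex admissible set at some $v^*$. Let $u^*$ minimize $J(\cdot,v^*)$. The difference $J(u^*,\cdot)-Q$ is nonnegative and vanishes at $v^*$, so both functionals have the same gradient there. By (6), $J(u^*,\cdot)$ is concave. Hence $v^*$ also maximizes it on the admissible set, and $V_{\rm lin}\le J(u^*,v^*)=Q(v^*)\le V$. □

The next lemma does not require (6). It shows that uncorrelated maneuvers suffice against affine strategies, while martingale maneuvers work against all strategies.

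**Lemma 1.** *Let $v=\bar v+\sum_{l=1}^k\xi_lv_l$, where $\bar v\in L_2$ and $v_l\in H_{t_l}$ are fixed, and the $\xi_l$ are uncorrelated zero-mean random variables taking finitely many values. Then*

$$\mathbb E\,J(U[v],v)\ge Q(\bar v)+\sum_{l=1}^k\mathbb E\xi_l^2\;q_{t_l}(v_l) \tag{10}$$

*in each of the following cases:*

*(i) $U$ is an affine strategy;*

*(ii) $U$ is any strategy, $t_1\le\dots\le t_k$, and $\mathbb E(\xi_l\mid\xi_1,\dots,\xi_{l-1})=0$ for all $l$.*

**Proof.** Discard the $\xi_l$ that vanish almost surely. Put $u=U[v]$, $\bar u=\mathbb Eu$ and $u_l=\mathbb E(\xi_lu)/\mathbb E\xi_l^2$.

In case (i), $u_l=U[v_l]-U[0]\in H_{t_l}$. In case (ii), the restriction of $u$ to $[0,t_l]$ is a function of $\xi_1,\dots,\xi_{l-1}$, so again $u_l\in H_{t_l}$.

Apply Bessel's inequality for the orthogonal system $1,\xi_1,\dots,\xi_k$ to $z(t_f)$ and to $u$. Since $\mathbb E\|v\|^2=\|\bar v\|^2+\sum_l\mathbb E\xi_l^2\|v_l\|^2$, we obtain

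$$\mathbb EJ\ge J(\bar u,\bar v)+\sum_l\mathbb E\xi_l^2\left[(\langle h_p,u_l\rangle+\langle h_e,v_l\rangle)^2+\|u_l\|^2-\|v_l\|^2\right].$$

Now (7) gives (10). □

**Remark 1.** If $v\in H_t$, $Gv=0$ and $q_t(v)>0$, then Lemma 1, applied to $v^0\pm av$ with $a\to\infty$, gives $V=\infty$. Thus (A) is the strict form of a necessary condition for $V$ to be finite.

# 4 Upper Bound on the Loss

## 4.1 Game with penalized cost functional

For $\lambda_1,\dots,\lambda_N>0$, consider the unconstrained game with the cost

$$J_\lambda=J-\sum_i\lambda_i\left(w_i^2(t_f)-1\right).$$

For admissible $v$ we have $J\le J_\lambda$. Call $\lambda$ *regular* if

$$q_t(v)<\sum_i\lambda_i\langle g_i,v\rangle^2\qquad\text{for all }t\in[0,t_f],\ v\in H_t\setminus\{0\}. \tag{11}$$

Regular vectors exist. Otherwise, there would be unit vectors $v_k\in H_{t_k}$ with $q_{t_k}(v_k)\ge k|Gv_k|^2$. Along a subsequence, $t_k\to t$ and $v_k$ converges weakly to some $v\in H_t$. Then $Gv=0$, $\|v\|\le1$ and $\langle h_e,v\rangle^2\ge1+\nu(t)$, contrary to (A).

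Put $\chi=(z,w_1,\dots,w_N)^T$, $\chi_0=\chi(0)$, and

$$B=(h_p,0,\dots,0)^T,\qquad C=(h_e,g_1,\dots,g_N)^T,$$

$$D=\operatorname{diag}(1,-\lambda_1,\dots,-\lambda_N),\qquad W(t)=D^{-1}+\int_t^{t_f}(BB^T-CC^T)\,dt'.$$

The following lemma is a form of the classical conjugate point criterion (Başar & Bernhard, 1995).

**Lemma 2.** *If $\lambda$ is regular, then $P(t)=W^{-1}(t)$ exists on $[0,t_f]$. The feedback $u=-B^TP\chi$ guarantees, for all admissible $v$,*

$$J\le V_\lambda\triangleq\chi_0^TP(0)\chi_0+\sum_i\lambda_i.$$

*Moreover,*

$$V_\lambda\le\sup_{v\in L_2}\Big\{Q(v)-\sum_i\lambda_i\big(w_i^f(v)^2-1\big)\Big\}. \tag{12}$$

**Proof.** Given $t$ and $\eta\in\mathbb R^{N+1}$, start (5) from $\chi(t)=W(t)\eta$. Use the controls $u,v\in H_t$ given on $[t,t_f]$ by $u=-B^T\eta$ and $v=C^T\eta$. Then $\chi(t_f)=D^{-1}\eta$. In particular, $u=-h_pz(t_f)$ on $[t,t_f]$, so $u$ is the best reply to $v$ in $H_t$. Also,

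$$\chi^T(t_f)D\chi(t_f)+\|u\|^2-\|v\|^2=\eta^TW(t)\eta. \tag{13}$$

If $W(t)\eta=0$, then (13) reads $q_t(v)=\sum_i\lambda_i\langle g_i,v\rangle^2$. By (11), $v=0$. Hence $u=0$, $\chi(t_f)=0$ and $\eta=0$. So $W(t)$ is invertible. Taking $t=0$ and $\eta=P(0)\chi_0$ in (13) gives (12).

Finally, $\dot P=P(BB^T-CC^T)P$ and $P(t_f)=D$. Integrating the derivative of $\chi^TP\chi$ gives, for arbitrary controls,

$$J_\lambda=V_\lambda+\|u+B^TP\chi\|^2-\|v-C^TP\chi\|^2.$$

This proves the guarantee. □

Let $V_{\rm pen}$ be the infimum of $V_\lambda$ over regular $\lambda$. Then $V\le V_{\rm lin}\le V_{\rm pen}<\infty$.

## 4.2 Auxiliary maximization problem

A *plan* consists of a function $v_0\in L_2$ and finitely many pairs $(t_l,v_l)$, $l=1,\dots,k$, with $v_l\in H_{t_l}$. Its *gain* and its *loads* are

$$R=Q(v^0+v_0)-J_0+\sum_{l=1}^kq_{t_l}(v_l),\qquad L_i=\sum_{l=0}^k\langle g_i,v_l\rangle^2.$$

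Let $R^*$ be the supremum of $R$ over the plans with all $L_i\le1$.

**Lemma 3.** $V_{\rm pen}\le J_0+R^*$.

**Proof.** We may assume $R^*<\infty$. The vectors $(R,L_1,\dots,L_N)$ of all plans form a convex set. Indeed, the convex combination of two such vectors with weights $a$ and $1-a$ is produced by the plan with first function $av_0+(1-a)v_0'$ and pairs

$$(t_l,\sqrt a\,v_l),\qquad (t_l',\sqrt{1-a}\,v_l'),\qquad \big(0,\sqrt{a(1-a)}\,(v_0-v_0')\big).$$

The zero plan has zero loads, so Slater's condition holds. By separation in $\mathbb R^{N+1}$, there are $\lambda_i\ge0$ such that every plan satisfies

$$R-\sum_i\lambda_i(L_i-1)\le R^*.$$

Take $v_0=0$ and a single pair $(t,av)$, and let $a\to\infty$. This gives the non-strict form of (11). Taking $k=0$ shows that the supremum in (12) is at most $J_0+R^*$.

Now increase every $\lambda_i$ by $\delta>0$. By (A), the new vector is regular, and the supremum in (12) increases by at most $N\delta$. Apply Lemma 2 and let $\delta\to0$. □

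## 4.3 Comparison with nonlinear strategies

Let $d=\dim\operatorname{span}\{g_1,\dots,g_N\}$. The evader's system has dimension $n_e+2$, so the translates of $k_e$ span a space of at most that dimension. Hence $1\le d\le\min\{N,n_e+2\}$. Define

$$\kappa_N=\inf_{0<\delta<1}\frac{\big(2+\sqrt{2\ln(2N/\delta)}\big)^2}{1-\delta}.$$

The choice $\delta=1/\ln N$ shows that $\kappa_N=(2+o(1))\ln N$.

**Theorem 1.** *Under (A) and (B),*

$$V_{\rm lin}-J_0\le V_{\rm pen}-J_0\le\min\{\kappa_N,d\}\,(V-J_0). \tag{14}$$

**Proof.** By Lemma 3, it suffices to bound the gain of a plan whose loads are at most 1. Write

$$R_0=Q(v^0+v_0)-J_0=\ell(v_0)+q_0(v_0),$$

where $\ell$ is linear. Change the sign of $v_0$ if $\ell(v_0)<0$. Then replace $v_0$ by zero if $R_0<0$, and delete the pairs with $q_{t_l}(v_l)\le0$. These steps neither decrease the gain nor increase a load. Order the remaining pairs by time. We now have

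$$Q(v^0+\sigma v_0)-J_0\ge\sigma^2R_0\ge0,\qquad 0\le\sigma\le1. \tag{15}$$

*The factor $\kappa_N$.* Fix $\delta\in(0,1)$, and put $b=\sqrt{2\ln(2N/\delta)}$ and $\sigma=1/(b+2)$. Take independent fair signs $s_l$, and let $S_l=\sum_{j=1}^ls_jGv_j$. Let $I_l$ be the indicator that $|S_j|_\infty\le b$ for all $j<l$. Consider

$$v=v^0+\sigma v_0+\sum_{l=1}^k\sigma s_lI_lv_l.$$

Since $|Gv_l|_\infty\le1$ for all $l\ge0$, we have $|w^f(v)|_\infty\le\sigma(1+b+1)=1$. Thus $v$ is always admissible.

Hoeffding's maximal inequality, applied to each coordinate of $S_l$, gives

$$\mathbb P(I_l=0)\le2Ne^{-b^2/2}=\delta.$$

The coefficients $\sigma s_lI_l$ are martingale differences. By Lemma 1(ii) and (15), $V-J_0\ge\sigma^2(1-\delta)R$.

*The factor $d$.* By the equivalence theorem of (Kiefer & Wolfowitz, 1960), there is a probability vector $\pi$ such that, for all $v$,

$$|Gv|_\infty^2\le d\,\|v\|_\pi^2,\qquad\text{where }\ \|v\|_\pi^2\triangleq\sum_i\pi_i\langle g_i,v\rangle^2. \tag{16}$$

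The load bounds give $\sum_{l=0}^k\|v_l\|_\pi^2\le1$. If $k=0$, then $v^0+v_0$ is admissible and $R\le V-J_0$.

If $k\ge1$, then (A) and (16) give $\|v_l\|_\pi>0$ for $l\ge1$, so $\|v_0\|_\pi<1$. Choose $l\ge1$ maximizing $q_{t_l}(v_l)/\|v_l\|_\pi^2$. The equation $\|v_0+\xi v_l\|_\pi^2=1$ has two roots of opposite signs. Let $\xi$ be the zero-mean random variable taking these two values. Then

$$\mathbb E\xi^2=\frac{1-\|v_0\|_\pi^2}{\|v_l\|_\pi^2},\qquad\text{and hence}\qquad \mathbb E\xi^2\,q_{t_l}(v_l)\ge\sum_{j=1}^kq_{t_j}(v_j).$$

By (16), the control $v^0+d^{-1/2}(v_0+\xi v_l)$ is admissible. Lemma 1(ii) and (15) give $V-J_0\ge R/d$. □

# 5 Lower Bound on the Loss

In the examples, the terminal constraints force the evader's early motion to disclose its later maneuvers approximately. A nonlinear strategy can decode this information. However, the evader can make the early and late motions uncorrelated, which makes the information useless to an affine strategy.

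## 5.1 Auxiliary recovery problem

A *recovery scheme* with $N$ constraints and error $r$ consists of:

- a polytope $K=\{\theta\in\mathbb R^M:|c_i^T\theta|\le1,\ i=1,\dots,N\}$ that lies in $[-1,1]^M$ and contains the standard basis vectors;
- a subspace $E\subset\mathbb R^M$ of dimension $m<M$;
- a Lipschitz map $Y:\mathbb R^M\to\mathbb R^M$ that depends only on the orthogonal projection of its argument onto $E$, with $Y(0)=0$ and $|\theta-Y(\theta)|\le r$ on $K$.

**Lemma 4.** *Let $0<\gamma<1$. For all sufficiently large $N$, there is a recovery scheme with $N$ constraints such that*

$$\frac mM\le\gamma,\qquad r^2=\frac{1+\gamma}{2\ln N}.$$

**Proof.** *Construction.* Choose a prime $p\in[\ln^2N,2\ln^2N]$. Index the coordinates by the $M=p^3$ polynomials of degree at most two over $\mathbb F_p$. As in (DeVore, 2007), assign to each polynomial the indicator vector of its graph in $\mathbb F_p^2$, divided by $\sqrt p$. The Gram matrix $\Gamma$ of these vectors satisfies

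$$\operatorname{rank}\Gamma\le p^2,\qquad \Gamma_{jj}=1,\qquad 0\le\Gamma_{jk}\le\Delta\triangleq2/p\quad(j\ne k).$$

Let $E$ be the range of $\Gamma$. Then $m/M\le1/p\le\gamma$ for large $N$. Define $K$ by

$$|\theta_j|\le1,\quad|\theta_j-(\Gamma\theta)_j|\le\Delta\quad(j\le M),\qquad|\sigma^i\cdot\theta|\le1\quad(i\le N-2M), \tag{17}$$

where the vectors $\sigma^i\in\{-1,1\}^M$ are still to be chosen. Every standard basis vector satisfies (17).

Let $Y_j(\theta)$ be the point of the interval $[(\Gamma\theta)_j-\Delta,(\Gamma\theta)_j+\Delta]$ nearest to zero. This map is Lipschitz, vanishes at zero and depends only on $\Gamma\theta$. For $\theta\in K$ the interval contains $\theta_j$, so

$$|\theta_j-Y_j(\theta)|\le\min\{|\theta_j|,2\Delta\}.$$

It therefore suffices to choose the $\sigma^i$ so that $K$ does not meet

$$\Theta=\Big\{\theta\in[-1,1]^M:\ \sum_j\min\{\theta_j^2,4\Delta^2\}\ge r^2\Big\}.$$

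*Excluding one point.* Fix $\theta\in\Theta$. Choose $f$ with $|f|=r$, $f_j\theta_j\ge0$ and $|f_j|\le\min\{|\theta_j|,2\Delta\}$. Put $\eta=\gamma/10$ and $b=(1+2\eta)/r^2$. Then $b\Delta\to0$ as $N\to\infty$, and all estimates below are uniform in $\theta$.

Let $\mathbb P$ be the uniform law of $\sigma\in\{-1,1\}^M$. Following Cramér's method, let $\widetilde{\mathbb P}$ have density $e^{b\sigma\cdot f}/\prod_j\cosh(bf_j)$ with respect to $\mathbb P$. Under $\widetilde{\mathbb P}$ the signs are independent. The sum $\sigma\cdot f$ has mean

$$\sum_jf_j\tanh(bf_j)=1+2\eta+o(1)$$

and variance at most $r^2=o(1)$. Hence, for large $N$, the event $1+\eta<\sigma\cdot f<1+3\eta$ has $\widetilde{\mathbb P}$-probability at least $3/4$.

For $\theta_j\ne0$, the sign $\sigma_j$ agrees with that of $\theta_j$ with $\widetilde{\mathbb P}$-probability at least $1/2$. Thus $\sigma\cdot(\theta-f)$ stochastically dominates a symmetric variable, and it is nonnegative with probability at least $1/2$. The two events hold together with $\widetilde{\mathbb P}$-probability at least $1/4$.

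For large $N$ we also have $\sum_j\ln\cosh(bf_j)=(1+o(1))b^2r^2/2\ge b/2$. Changing the measure back gives

$$\mathbb P(\sigma\cdot\theta>1+\eta)\ge\tfrac14e^{-b(1+3\eta)+b/2}=\tfrac14N^{-\varkappa},\qquad\varkappa=\frac{(1+2\eta)(1+6\eta)}{1+\gamma}<1. \tag{18}$$

*Excluding all points.* Partition the cube into at most $(1+2M/\eta)^M$ cells of side at most $\eta/M$. Select a point of $\Theta$ in every cell that meets $\Theta$. Draw the $\sigma^i$ independently from $\mathbb P$. By (18), the probability that some selected point has $\sigma^i\cdot\theta\le1+\eta$ for all $i$ is at most

$$(1+2M/\eta)^M\exp\!\left(-\tfrac14(N-2M)N^{-\varkappa}\right).$$

This tends to zero, because $M\le8\ln^6N$. Fix vectors $\sigma^i$ for which no such point exists. Every $\theta\in\Theta$ is within $\ell_1$-distance $\eta$ of a selected point, so $\sigma^i\cdot\theta>1$ for some $i$. Hence $K\cap\Theta=\emptyset$. □

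## 5.2 Realization of the coefficient functions

From now on, $\alpha,\beta,t_f,a_e^{\max}>0$ are arbitrary but fixed, $\tau_i=it_f$, and the initial state is zero. Call a controller *standard* if it is stable and strictly proper, and its transfer function equals 1 at $s=0$.

**Lemma 5.** *Any functions $h_p,h_e,g_1,\dots,g_N\in L_2[0,t_f]$ with $h_e\ne0$ can be approximated arbitrarily well in $L_2$, simultaneously, by the coefficients (4) of a pair of standard controllers.*

**Proof.** Define $k_p$ and $k_e$ on $[0,t_f]$ by the first two formulas in (4). Once $k_e$ is known on $[0,it_f]$, formula (3) determines $\mu_i>0$. The last formula in (4) then defines $k_e$ on $(it_f,(i+1)t_f]$. This yields square-integrable kernels with exactly the prescribed coefficients. Since all $\mu_i$ are positive, the coefficients depend continuously on the kernels at this point.

By the Weierstrass theorem, the functions

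$$k(\tau)=\tau-\tau e^{-\tau}+\tau^2e^{-\tau}\sum_jb_j\tau^j,$$

with finite sums, are dense in $L_2$ on any bounded interval $[0,T]$. Such a kernel corresponds to the standard controller

$$F(s)=1-\frac{s^2}{(s+1)^2}+\sum_j\frac{b_j(j+2)!\,s^2}{(s+1)^{j+3}}.\qquad\square$$

## 5.3 Game associated with a recovery scheme

**Proposition 2.** *Given a recovery scheme with $N$ constraints and $\varepsilon\in(0,1)$, there are standard controllers for which the game with $N$ targets satisfies (A), (B), $\beta>(1-\varepsilon)\beta^*$, and*

$$V\le r^2+\varepsilon,\qquad V_{\rm lin}\ge1-\frac mM-\varepsilon.$$

**Proof.** *Step 1: a model game.* Put $n=M-m$. Choose an orthonormal basis of $\mathbb R^M$ whose first $m$ vectors span $E$. In this basis, write $\theta=(a,x)$ with $a\in\mathbb R^m$ and $x\in\mathbb R^n$.

Divide $[0,t_f]$ into $m+2n+1$ equal intervals. Denote their $L_2$-normalized indicator functions, in time order, by

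$$\omega_1,\dots,\omega_m,\quad\varphi_1,\psi_1,\ \dots,\ \varphi_n,\psi_n,\quad\psi_*.$$

For parameters $\rho\in(0,1)$ and $\vartheta\in(0,\pi/2)$, set

$$h_p=\sin\vartheta\sum_{l=1}^n\rho^{l-n-1}\varphi_l,\qquad h_e=\sin\vartheta\sum_{l=1}^n\rho^{l-n-1}\psi_l+\cos\vartheta\;\psi_*. \tag{19}$$

To a control $v$ assign the vector $\theta(v)=(a,x)$ and the number $v_*$ given by

$$a_j=\langle\omega_j,v\rangle/\rho,\qquad x_l=\langle\psi_l,v\rangle/\rho,\qquad v_*=\langle\psi_*,v\rangle.$$

Define $g_i$ by $\langle g_i,v\rangle=c_i^T\theta(v)$. Then $v$ is admissible exactly when $\theta(v)\in K$.

With $u_l=\langle\varphi_l,u\rangle$, we have

$$z(t_f)=\zeta\sin\vartheta+v_*\cos\vartheta,\qquad\zeta\triangleq\sum_{l=1}^n\rho^{l-n-1}(u_l+\rho x_l).$$

Consequently,

$$J=\zeta^2+\|u\|^2-T,\qquad T\triangleq(v_*\sin\vartheta-\zeta\cos\vartheta)^2+\|v-v_*\psi_*\|^2. \tag{20}$$

Below, a tilde refers to any game whose coefficient functions are within $\delta\le1$ of the model ones in $L_2$. The symbol $c$ denotes constants that may depend on the model game, but not on $\delta$ or $v$.

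*Step 2: a nonlinear strategy.* After the first $m$ intervals, the pursuer knows $a$. It therefore knows the last $n$ coordinates $y$ of $Y(\theta)$. Put $e_0=0$ and $e_l=x_l-y_l$, and define

$$U[v]=\sum_{l=1}^nu_l\varphi_l,\qquad u_l=-e_{l-1}-\rho y_l. \tag{21}$$

Each $u_l$ uses only intervals preceding that of $\varphi_l$, so $U$ is a strategy. Since $u_l+\rho x_l=\rho e_l-e_{l-1}$, the sum defining $\zeta$ telescopes to $e_n$.

The vector $Z=(u_1,\dots,u_n,\zeta)$ is a Lipschitz function of $\theta$ that vanishes at zero. For $\theta\in K$,

$$|Z|\le|x-y|+\rho|y|\le r_1\triangleq r+\rho(\sqrt M+r).$$

The definition of $T$ gives $\sin^2\vartheta\,\|v\|^2\le2T+2\zeta^2$. Using this and $T\ge\rho T$ in (20), we get, for all $v$,

$$J(U[v],v)\le(1+\rho)|Z|^2-\tfrac12\rho\sin^2\vartheta\,\|v\|^2.$$

Since $\|U[v]\|\le c\|v\|$, the costs $\widetilde J(U[v],v)$ and $J(U[v],v)$ differ by at most $c\delta\|v\|^2$. If $v$ is admissible in the perturbed game, then $\theta(v)\in(1+\delta\|v\|)K$. Thus $\theta(v)$ is within $\delta\sqrt M\|v\|$ of $K$, and $|Z|\le r_1+c\delta\|v\|$. It follows that $|Z|^2\le(1+\rho)r_1^2+c\delta^2\|v\|^2$. For sufficiently small $\delta$, all such $v$ therefore satisfy

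$$\widetilde J(U[v],v)\le(1+\rho)^2r_1^2-\tfrac14\rho\sin^2\vartheta\,\|v\|^2. \tag{22}$$

In particular, $\widetilde V\le(1+\rho)^2r_1^2$.

Estimate (22) also gives (A). If $v\in H_t$ and $\widetilde Gv=0$, apply Lemma 1(ii) to the controls $\pm bv$ and let $b\to\infty$. This yields $\widetilde q_t(v)\le-\frac14\rho\sin^2\vartheta\,\|v\|^2$. Assumption (B) holds because $w_0=0$.

*Step 3: affine strategies.* Let $t_l$ be the left endpoint of the interval of $\psi_l$. Put $v_l=\rho\psi_l+b_l\psi_*\in H_{t_l}$, where $b_l$ maximizes

$$q_{t_l}(v_l)=\frac{(\rho^{l-n}\sin\vartheta+b_l\cos\vartheta)^2}{1+\nu(t_l)}-b_l^2-\rho^2.$$

By (19), $\nu(t_l)=\sin^2\vartheta\sum_{j=l+1}^n\rho^{2(j-n-1)}$. The maximum is therefore

$$q_{t_l}(v_l)=\frac{\rho^{2(l-n)}\sin^2\vartheta}{\sin^2\vartheta+\nu(t_l)}-\rho^2=\Big(\sum_{j=0}^{n-l}\rho^{2j}\Big)^{-1}-\rho^2\ge1-2\rho^2. \tag{23}$$

Also, $q_0(\rho\omega_j)=-\rho^2$.

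Let $\theta=(a,x)$ be uniformly distributed over the standard basis vectors and their negatives. Its mean is zero, and its covariance is $I/M$ in every orthonormal basis. The random control

$$v=\sum_ja_j\rho\omega_j+\sum_lx_lv_l$$

satisfies $\theta(v)=\theta\in K$. Lemma 1(i) and (23) give

$$V_{\rm lin}\ge\frac{n(1-2\rho^2)-m\rho^2}{M}\ge1-\frac mM-2\rho^2.$$

This control takes finitely many values, so $v/(1+c\delta)$ is admissible in the perturbed game for a suitable $c$. The right-hand side of (10) is continuous in the coefficient functions. Hence $\widetilde V_{\rm lin}\ge1-m/M-3\rho^2$ for sufficiently small $\delta$.

*Step 4: choice of parameters.* First choose $\rho$ so that $(1+\rho)^2r_1^2\le r^2+\varepsilon$ and $3\rho^2\le\varepsilon$. Next choose $\vartheta$ so small that $\|h_e\|^2<1+\varepsilon$. Then choose $\delta$ so small that Steps 2 and 3 apply and $\|\widetilde h_e\|^2<1+\varepsilon$. Lemma 5 supplies standard controllers with this accuracy. For them, $\beta^*/\beta=\|\widetilde h_e\|^2<1+\varepsilon$, so $\beta>(1-\varepsilon)\beta^*$. □

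## 5.4 Sharpness of the factor $2\ln N$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $N_0$ with the following property. Let $N\ge N_0$, let $\alpha,\beta,t_f,a_e^{\max}>0$ and $\tau_i=it_f$, and let the initial state be zero. Then there are standard controllers for which (A) and (B) hold, and*

$$(1-\varepsilon)\beta^*<\beta\le\beta^*,\qquad0<V<\infty,\qquad V_{\rm lin}\ge(2-\varepsilon)(\ln N)\,V.$$

**Proof.** Apply Lemma 4 with $\gamma=\varepsilon/5$, taking $N_0\ge3$. The resulting scheme satisfies

$$\frac{1-m/M}{r^2}\ge\frac{2(1-\gamma)}{1+\gamma}\ln N>(2-\varepsilon)\ln N.$$

Apply Proposition 2 with a tolerance below $\varepsilon$ that is small enough to preserve this strict inequality. Then $V_{\rm lin}>0$ and $J_0=0$, so Theorem 1 gives $V>0$. Since $V_{\rm lin}>V$, Proposition 1 gives $\beta\le\beta^*$. □

Theorems 1 and 2 together give the following result.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Consider all games with $N$ targets and controllers of arbitrary orders that satisfy (A), (B), $V>J_0$ and $\beta>(1-\varepsilon)\beta^*$. Over this class,*

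$$\sup\frac{V_{\rm lin}-J_0}{V-J_0}=(2+o(1))\ln N,\qquad N\to\infty,$$

*and the same holds with $V_{\rm pen}$ in place of $V_{\rm lin}$. On the subclass $\beta>\beta^*$, the displayed ratio equals 1.*

**Remark 2.** For the scheme of Lemma 4, the strategy (21) consists of linear operations and one layer of dead-zone elements. It uses only finitely many integrals of the evader's past control, and these can be recovered from the observed state history.

# 6 Special Cases

## 6.1 First-order evader

If $n_e=1$, then $d\le3$. Under (A) and (B), the factor in (14) is therefore at most 3, for any number of targets and any pursuer's controller. For an ideal evader ($n_e=0$) it is at most 2, and for one target it equals 1. Conversely, the evaders in Theorem 2 must have order at least $(2-\varepsilon)\ln N-2$.

## 6.2 Four targets

Lemma 4 requires very large $N$, but a strict loss occurs already for $N=4$. Take $M=4$, extend the coordinates by $\theta_{j+4}=-\theta_j$, and define $K$ by

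$$|\theta_i+\theta_{i+1}+\theta_{i+2}+\theta_{i+3}|\le1,\qquad i=1,\dots,4.$$

The polytope contains the standard basis vectors. Subtracting consecutive sums shows that $K\subset[-1,1]^4$.

Let $E^\perp$ be the plane of vectors $\theta_j=a\cos(j\pi/4-\phi)$, so that $m=2$. On this plane $|\theta|^2=2a^2$, and the $i$-th sum equals

$$\frac{a\cos\big((2i+3)\pi/8-\phi\big)}{\sin(\pi/8)}.$$

One of the four cosines has modulus at least $\cos(\pi/8)$. Hence $|\theta|^2\le2\tan^2(\pi/8)$ on $K\cap E^\perp$.

Half the difference of two points of a section $K\cap(\theta+E^\perp)$ lies in $K\cap E^\perp$. By Jung's theorem, a planar set lies in a disc whose radius is its diameter divided by $\sqrt3$. Every section therefore lies in a disc of squared radius $\frac83\tan^2(\pi/8)$.

The nonempty parallel sections of a polytope vary continuously in the Hausdorff metric (Walkup & Wets, 1969). So the centers of their smallest enclosing discs vary continuously too, and the central section has center zero. Approximating this center map uniformly by a Lipschitz map that vanishes at zero gives recovery schemes with $r^2$ arbitrarily close to $\frac83\tan^2(\pi/8)$. Finally,

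$$\frac{1-m/M}{\frac83\tan^2(\pi/8)}=\frac{3(3+2\sqrt2)}{16}=1.0928\ldots$$

By Proposition 2 and Theorem 1, for every $\varepsilon\in(0,1)$ there is a game with four targets, standard controllers, zero initial state and $\beta>(1-\varepsilon)\beta^*$ in which $V_{\rm lin}>1.09\,V>0$.

# 7 Conclusions

Under the condition $\beta>\beta^*$, the open-loop saddle point of the defender-attacker-target game extends to any number of targets. If this condition is relaxed by any fixed fraction, then, under (A) and (B), the worst-case loss factor of affine strategies becomes $(2+o(1))\ln N$. Quadratic penalization achieves this factor, so it is asymptotically the best linear design in the worst case.

The examples use specially constructed controllers with widely separated scales, and they do not suggest a comparable loss for conventional autopilots. The lower bound also does not cover laws whose gains are retuned from observations during the engagement, since such laws are nonlinear. Two questions remain open: (i) the exact worst-case loss for a given order of the evader's controller; (ii) the loss when the penalty coefficients are reoptimized along the trajectory.
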